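# Generalized Dynamic Factor Models and Volatilities without Mixing: Lower Bounds, Minimax Rates, and Admissible Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step factor method of Barigozzi and Hallin (2020) treats the shocks to returns and log-volatilities as weak white noise, with light tails and a fourth-order summability condition, but no mixing. We determine how many series $n$ can be estimated simultaneously from $T$ observations under such conditions. If the cumulants of the shocks are summable up to order $2p$, with $p$ even, the largest error of any estimator of the loadings or idiosyncratic filters is, in the worst case, at least of order $\min(1,n^{1/p}/\sqrt T)$. This holds in both steps, even for bounded data. In stable, well-conditioned models with known finite orders and numbers of factors, the bound is attained up to an additive $1/n$ for levels and, if return innovations stay away from zero, $1/\sqrt n$ for log-volatilities. In these models, as $n,T\to\infty$, consistency uniformly over the cross-section is possible if and only if $n=o(T^{p/2})$. Under fourth-order conditions the threshold is $n=o(T)$, so the uniform rates stated for the method require a restriction on $n$. For filters whose lag-weighted coefficients are merely summable, we also find the minimax sup-norm rate for the $n$ spectral densities. Under fourth-order conditions it is $\min(1,(n/T)^{1/4})$.

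*JEL Classification*: C13, C32, C38, C58.
*Keywords*: Volatility, Dynamic Factor Models, Weak white noise, Minimax rates, Limited independence.

## 1 Introduction

Factor methods benefit from large cross-sections, since each new series carries information on the common shocks. Forecasts and risk measures, however, are issued series by series. The loadings and filters behind them should therefore be accurate for all series at once, and this becomes harder as the panel grows.

We study this question in the Generalized Dynamic Factor Model (GDFM) of Forni et al. (2000), in the one-sided form of Forni et al. (2015, 2017). Barigozzi and Hallin (2020), hereafter BH, fit that model twice: first to a panel of returns, then to the logarithms of the squared return innovations. From the two fits they obtain a prediction interval for every asset.

Their setting has an unusual feature. Return shocks cannot be assumed serially independent, because their dependence is what the second step estimates. BH therefore work with weak white noise, sub-exponential tails, and a fourth-order summability condition. Their Propositions 1 and 2 state rates that are uniform over the cross-section and do not deteriorate as $n$ grows. According to their Remark 1, a mixing assumption would save a few powers of $\log T$.

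Other uniform results use stronger control of dependence. For static factors, Fan et al. (2013) obtain the rate $\sqrt{\log n/T}+1/\sqrt n$ under exponential mixing and exponential tails. For the GDFM, Barigozzi et al. (2024) derive max-norm rates by extending the results of Zhang and Wu (2021); see Remark 4 below. Liu (2026) proves minimax bounds for quantile factor models with dependent errors, but for average rather than maximal errors. We know of no lower bound that identifies the cost of uniformity under cumulant conditions.

Our objective is to find that cost. With cumulants summable up to order $2p$, and under the regularity conditions of Section 2, the results are as follows.

1. The minimax rate for the level loadings is $\min(1,\,n^{1/p}/\sqrt T+1/n)$.
2. For the log-volatility loadings, and for the idiosyncratic filters of both steps, it is $\min(1,\,n^{1/p}/\sqrt T)$ whenever $n\ge T^{p/(p+2)}$.
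3. Uniform consistency is possible if and only if $n=o(T^{p/2})$, even when the data-generating process is held fixed. With summable cumulants of every order, it is possible if and only if $n$ grows at most polynomially in $T$.

BH's conditions correspond to $p=2$. Doing without mixing thus replaces $\sqrt{\log n}$ by $\sqrt n$. The panels that force this loss are bounded, so trimming or robustification cannot remove it.

The proofs rest on a stationary sequence that cannot be distinguished from an i.i.d. one by its low-order moments. With a small but sufficient probability, it follows a prescribed alternative law over the entire sample. Its finite-dimensional core adapts the duality and hypercontractivity argument of O'Donnell and Zhao (2018, Theorem 1.1).

Several related phenomena are known for partial sums. Bradley and Pruss (2009) show that the central limit theorem can fail for stationary $k$-wise independent sequences. Bun and Steinke (2015) prove sharpness of tail bounds under $k$-wise independence, and Dedecker et al. (2018) do so under slow mixing. Our bounds concern every estimator of a time series model.

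Section 2 presents the model, and Section 3 constructs the least favourable panels. Section 4 gives the rates and thresholds, Section 5 treats spectral densities, and Section 6 concludes. All proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a filter $F(L)=\sum_kF_kL^k$ and $a\in\{0,1\}$, let $\|F\|_{(a)}:=\sum_k(1+|k|)^a\|F_k\|$. Both norms are submultiplicative. For a series $x$, let $\|x\|_T^2:=T^{-1}\sum_{t=1}^T\|x_t\|^2$, and let $\bar x$ be its sample mean. A *sign* is a $\pm1$-valued random variable. Inequalities between measures hold setwise. Constants $c,C$ may change from line to line and never depend on $n$, $T$, or the series considered. References to BH follow the arXiv version.

## 2 A General Dynamic Factor Model with weak white noise shocks

Fix positive integers $q,Q,S$, an even integer $p\ge2$, and constants $M,K\ge2$. Except in Section 5, $n$ is a multiple of $(q+1)(Q+1)$.

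### 2.1 Model and assumptions for levels

We observe $Y_{it}$, $i\le n$, $1\le t\le T$, from an infinite panel
$$Y_{it}-\mathrm E[Y_{it}]=X_{it}+Z_{it},\qquad X_{it}=\mathbf b_i'(L)\mathbf u_t,\qquad Z_{it}=d_i(L)v_{it},\tag{2.1}$$
with one-sided filters and $q$ common shocks.

**Assumption (A1).** The shocks are centred and jointly strictly stationary. The vector processes $\mathbf u$ and $(v_i)_{i\ge1}$ are white noises, mutually orthogonal at all leads and lags. Moreover, $\mathrm{Var}(\mathbf u_t)=\mathbf I_q$, $\mathrm{Var}(v_{it})\ge1/M$, and $\sum_j|\mathrm{Cov}(v_{it},v_{jt})|\le M$.

**Assumption (A2).**

(i) $d_i=c_i^{-1}$, where $c_i$ has degree at most $S$, $c_i(0)=1$, and $\|c_i\|_{(1)},\|d_i\|_{(1)}\le M$.

(ii) Partition the series into consecutive blocks of size $q+1$. Block $\ell$ satisfies $\mathbf A^{(\ell)}(L)\mathbf X_t^{(\ell)}=\mathbf H^{(\ell)}\mathbf u_t$, where $\mathbf A^{(\ell)}$ has degree at most $S$, a one-sided inverse, and $\mathbf A^{(\ell)}(0)=\mathbf I$. The norms $\|\mathbf A^{(\ell)}\|_{(1)}$, $\|(\mathbf A^{(\ell)})^{-1}\|_{(1)}$ and $\|\mathbf H^{(\ell)}\|$ are at most $M$.

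(iii) The covariance matrix of $(\mathbf X^{(\ell)}_{t-1},\dots,\mathbf X^{(\ell)}_{t-S})$ has all eigenvalues at least $1/M$.

(iv) The $n\times q$ matrix $\mathbf H_n$ stacking the $\mathbf H^{(\ell)}$ satisfies $\mathbf H_n'\mathbf H_n\ge(n/M)\mathbf I_q$.

**Assumption (C$_p$).** The shocks have moments of order $2p$. For $2\le r\le2p$ and any $\zeta_1,\dots,\zeta_r$ chosen among the processes $u_j$ and $v_i$,
$$\sum_{t_2,\dots,t_r\in\mathbb Z}\big|\mathrm{cum}(\zeta_{1,0},\zeta_{2,t_2},\dots,\zeta_{r,t_r})\big|\le K .$$

Let $\mathcal P_p$ be the class of panels, with their representations (2.1), that satisfy (A1), (A2) and (C$_p$).

**Remark 1** (Relation to BH). These are quantitative versions of BH's level assumptions, extended to cover mixed cumulants of $\mathbf u$ and $v_i$. Two of their conditions need to be interpreted.

- Their (L1.vii–viii) are printed with moments in place of cumulants. No nondegenerate stationary process satisfies that version, since $\sum_k\mathrm E[v_{it}^2v_{i,t-k}^2]<\infty$ forces $\|v_i\|_T^2\to0$ in mean square. We read them as the usual cumulant conditions.
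- Their (L4.v) is printed for all subvectors. It cannot hold in that form, because bounded variances and (L1.ii) force some pairs of loading filters to be arbitrarily close. We impose (L4) on the consecutive blocks.

The same readings apply to their (V1) and (V4), and are understood throughout.

### 2.2 Model and assumptions for volatilities

As in BH, the level innovation is $s_{it}:=\mathbf b_{i0}'\mathbf u_t+v_{it}$, and the log-volatility is $h_{it}:=\log s_{it}^2$.

**Assumption (W$_p$).** Almost surely $|s_{it}|\ge1/M$. Moreover,
$$h_{it}-\mathrm E[h_{it}]=\chi_{it}+\xi_{it},\qquad\chi_{it}=\mathbf f_i'(L)\boldsymbol\varepsilon_t,\qquad\xi_{it}=g_i(L)\nu_{it},$$
and this representation satisfies (A1), (A2) and (C$_p$) with $Q$ in place of $q$.

Let $\mathcal V_p$ be the subclass of $\mathcal P_p$ in which (W$_p$) holds. The bound on $|s_{it}|$ replaces BH's Assumption (R), which limits the number of estimated innovations near zero. It restricts the scope of our upper bounds and strengthens our lower bounds.

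### 2.3 Uniform errors

Let $Y_{i,T+1|T}:=Y_{i,T+1}-s_{i,T+1}$ be the linear predictor. For arbitrary estimators, and with $\mathbf O$ ranging over orthogonal matrices, define
$$\mathcal E^X:=\min_{\mathbf O}\max_{i\le n}\|\widehat{\mathbf b}_{i0}'\mathbf O-\mathbf b_{i0}'\|,\qquad\mathcal E^Z:=\max_{i\le n}|\widehat d_{i1}-d_{i1}|,$$
$$\mathcal E^v:=\max_{i\le n}|\widehat v_{iT}-v_{iT}|,\qquad\mathcal E^Y:=\max_{i\le n}|\widehat Y_{i,T+1|T}-Y_{i,T+1|T}|.$$
Their log-volatility counterparts are $\mathcal E^\chi,\mathcal E^\xi,\mathcal E^\nu,\mathcal E^h$. The errors $\mathcal E^Y$ and $\mathcal E^h$ concern the location and the log-scale of BH's prediction intervals.

## 3 Least favourable panels

### 3.1 Concealing a process in white noise

**Lemma 1.** *Let $T\ge1$ and $0<\delta\le1/2$. For each target process $y$ below, there is a strictly stationary, $6T$-dependent process $x$ such that*
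$$\mathrm{Law}(x_1,\dots,x_T)\ \ge\ \frac{\kappa_p}{(1+T\delta^2)^{p/2}}\ \mathrm{Law}(y_1,\dots,y_T),\qquad\kappa_p:=\frac{18^{-p}}{32},\tag{3.1}$$
*and with the following properties.*

*(i) If $y$ consists of i.i.d. signs with mean $\delta$, any $p$ terms of $x$ are independent uniform signs.*

*(ii) If $y$ is the stationary symmetric Markov chain on $\{\pm1\}$ with lag-one correlation $\delta$, any $2p$ terms of $x$ are independent uniform signs.*

*(iii) Let $y$ be centred Gaussian with spectral density $(1+\varphi)/2\pi$, where $0\le\varphi\le1$ and $(2\pi)^{-1}\int_{-\pi}^{\pi}\varphi^2\le\delta^2$. Then $x$ has the joint moments of an i.i.d. $N(0,1)$ sequence up to order $2p$. Moreover, $\mathrm E\exp(\sum_ta_tx_t)\le\exp(C\sum_ta_t^2)$ for an absolute constant $C$.*

We say that $x$ *conceals* $y$, with horizon $T$ and order $p$. Among about $(T\delta^2)^{p/2}$ independent copies of $x$, one is likely to be, over the whole sample, an exact draw from the law of $y$.

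### 3.2 Two families of panels

Let the $u_{jt}$ be independent uniform signs. Call the last series of each block *marked*, and give it a label $\vartheta_i\in\{0,1\}$. Take sign processes $x_i$, independent of each other and of $\mathbf u$, as follows.

- If $i$ is unmarked, $x_i$ is i.i.d. uniform.
- If $\vartheta_i=1$, $x_i$ has the law of the target $y$.
- If $\vartheta_i=0$, $x_i$ conceals $y$, with some horizon $T_i$ and even order $p_i\ge2$.

For the series in position $j\le q$ of a block, put $Y_{it}:=u_{jt}+x_{it}$. The two families differ in their marked series.

**Family A** uses the target of Lemma 1(i), and $Y_{it}:=u_{1,t-S}+u_{1t}x_{it}$. Thus
$$X_{it}=\delta\vartheta_iu_{1t}+u_{1,t-S},\qquad Z_{it}=v_{it}=u_{1t}(x_{it}-\delta\vartheta_i).\tag{3.2}$$

**Family B** uses the target of Lemma 1(ii), and $Y_{it}:=u_{1,t-S}+x_{it}$. Thus
$$X_{it}=u_{1,t-S},\qquad Z_{it}=x_{it},\qquad v_{it}=x_{it}-\delta\vartheta_ix_{i,t-1}.\tag{3.3}$$

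Each family can also serve as a panel of log-volatilities. Build it with $Q$ shocks $\boldsymbol\varepsilon$ and call it $h$, so that $|h_{it}|\le2$. Take a new, independent array of uniform signs $u_{jt}$. Give every block of $q+1$ returns the common component $\frac14(u_{1t},\dots,u_{qt},u_{1,t-S})'$, so that $e_{it}:=\mathbf b_{i0}'\mathbf u_t\in\{0,\pm\frac14\}$. Using independent uniform variables $U_{it}$, draw signs $\pi_{it}$ with conditional mean $e_{it}\exp(-h_{it}/2)\in(-1,1)$ given $(\mathbf u,h)$. Set
$$s_{it}:=\pi_{it}\exp(h_{it}/2),\qquad v_{it}:=s_{it}-e_{it},\qquad Y_{it}:=X_{it}+v_{it}.\tag{3.4}$$
The log-volatility panel of these returns is exactly $h$.

**Lemma 2.** *There are constants $M_0=M_0(q,Q,S)$ and $K_0=K_0(p,S)$ such that the following hold for $M\ge M_0$, whatever the labels, the horizons, and $\delta\le1/2$.*

*(i) If all $p_i\ge p$ and $K\ge K_0$, Families A and B lie in $\mathcal P_p$, and the panels (3.4) lie in $\mathcal V_p$. If $p_i\ge p$ for all but finitely many $i$, the same holds for some finite $K$.*

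*(ii) Let $q=Q=S=1$. Then Families A and B satisfy BH's level assumptions (L1)–(L5), (T.i) and (T.iii). The panels (3.4) satisfy their (L1)–(L5), (V0)–(V5) and (T).*

## 4 Lower bounds, rates, and admissible dimensions

Throughout this section $M\ge M_0$ and $K\ge K_0$. Put
$$r_{nT}:=n^{1/p}/\sqrt T .$$

### 4.1 Lower bounds

Infima below are over all estimators.

**Proposition 1.** *For every $\eta\in(0,1)$ there are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $T\ge1$.*

*(a) For each $\mathcal E\in\{\mathcal E^X,\mathcal E^Z,\mathcal E^v,\mathcal E^Y\}$,*
$$\inf\ \sup_{\mathcal P_p}\ \mathrm P\big(\mathcal E\ge c\min(1,r_{nT})\big)\ge1-\eta .$$

*(b) The same bound holds over $\mathcal V_p$ for each of $\mathcal E^\chi,\mathcal E^\xi,\mathcal E^\nu,\mathcal E^h$, even if the innovations $s_{it}$, $i\le n$, $1\le t\le T$, are observed.*

*(c) $\inf\sup_{\mathcal P_p}\mathrm P\big(\mathcal E^X\ge1/(4n)\big)\ge1/2$.*

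*Parts (a) and (b) hold already over the bounded panels of Section 3.2, and remain true if the common shocks are observed.*

### 4.2 Estimation and rates

Let $\gamma_{ijk}:=\mathrm{Cov}(Y_{it},Y_{j,t-k})$. Let $\widehat\gamma_{ijk}$ be the centred sample autocovariance with divisor $T$, equal to zero for $|k|\ge T$. Compare two autocovariance arrays through
$$\Delta(\gamma,\widetilde\gamma):=\sup_{k\in\mathbb Z}\frac1{1+|k|}\max_{i\le n}\Big\{|\gamma_{iik}-\widetilde\gamma_{iik}|+\frac1n\sum_{j\le n}|\gamma_{ijk}-\widetilde\gamma_{ijk}|\Big\}.$$
The following procedure shows which rates are attainable. We make no claim about its computational cost.

*(L)* Among models satisfying (A1) and (A2), choose one whose autocovariances minimise the distance $\Delta$ to $\widehat\gamma$, up to $1/T$. Its filters are the estimators. Choosing from a countable dense set makes them measurable.

*(R)* Let $\widehat{\mathbf A}_n(L)$ be block-diagonal with blocks $\widehat{\mathbf A}^{(\ell)}(L)$, and let $\widehat{\mathbf W}(L):=(\widehat{\mathbf H}_n'\widehat{\mathbf H}_n)^{-1}\widehat{\mathbf H}_n'\widehat{\mathbf A}_n(L)$. Put $\check Y_{it}:=Y_{it}-\bar Y_i$ for $1\le t\le T$, and $\check Y_{it}:=0$ for $t\le0$. Compute
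$$\widehat s_{it}:=\widehat c_i(L)\check Y_{it}+\big\{\widehat{\mathbf b}_{i0}'-\widehat c_i(L)\widehat{\mathbf b}_i'(L)\big\}\widehat{\mathbf W}(L)\check{\mathbf Y}_t,\qquad\widehat h_{it}:=2\log\max(|\widehat s_{it}|,1/M).$$

*(V)* Apply step (L) to $\widehat h$, with $Q$ in place of $q$.

The procedure uses $q,Q,S,M$, but neither $p$ nor $K$.

**Proposition 2.** *Uniformly in $n$ and $T$:*

*(a) uniformly over $\mathcal P_p$,*
$$\min_{\mathbf O}\max_{i\le n}\|\widehat{\mathbf b}_i'\mathbf O-\mathbf b_i'\|_{(0)}+\max_{i\le n}\|\widehat d_i-d_i\|_{(0)}=O_{\mathrm P}\big(\min(1,\,r_{nT}+1/n)\big);$$

*(b) uniformly over $\mathcal V_p$,*
$$\min_{\mathbf O}\max_{i\le n}\|\widehat{\mathbf f}_i'\mathbf O-\mathbf f_i'\|_{(0)}+\max_{i\le n}\|\widehat g_i-g_i\|_{(0)}=O_{\mathrm P}\big(\min(1,\,r_{nT}+1/\sqrt n)\big).$$

Propositions 1 and 2 match for $\mathcal E^X$ whenever $n\ge n_0$. They match for $\mathcal E^Z$ if also $n\ge T^{p/(2p+2)}$, and for $\mathcal E^\chi$ and $\mathcal E^\xi$ if also $n\ge T^{p/(p+2)}$. For $p=2$, these conditions read $n\ge T^{1/3}$ and $n\ge T^{1/2}$.

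### 4.3 Admissible dimensions

In a minimax bound, the least favourable panel may change with $n$ and $T$. Consistency statements such as BH's concern one fixed infinite panel. This does not change the threshold.

Fix a path $n=n(T)\to\infty$. Call an error $\mathcal E$ *controllable* on a class if some sequence of estimators gives $\mathcal E\to0$ in probability for every fixed panel of that class. Let $\mathcal P_\infty$ consist of the panels that belong to $\mathcal P_p$ for every even $p$, with $K$ allowed to depend on $p$ and on the panel. Define $\mathcal V_\infty$ likewise.

**Proposition 3.** *(a) Each of $\mathcal E^X,\mathcal E^Z$ on $\mathcal P_p$, and each of $\mathcal E^\chi,\mathcal E^\xi$ on $\mathcal V_p$, is controllable if and only if $n=o(T^{p/2})$.*

*(b) On $\mathcal P_\infty$ and $\mathcal V_\infty$, the same errors are controllable if and only if $\log n=O(\log T)$.*

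*(c) Suppose the condition in (a) or (b) fails. For each of the eight errors and any sequence of estimators, the corresponding class contains a fixed panel from Section 3.2 with $\limsup_T\mathrm P(\mathcal E\ge1/4)>0$.*

**Remark 2** (Consequences for BH). Take $n\asymp T$ and bandwidth $B_T\asymp T^{1/4}$. Parts (a), (c) and (d) of BH's Proposition 1 then assert that $\mathcal E^X$, $\mathcal E^Z$ and $\mathcal E^v$ tend to zero. By Lemma 2(ii) and Proposition 3(c) with $p=2$, no estimator achieves this under their level assumptions. Their normalisation (I) does not affect the argument; see the proof of Proposition 1. Their proof loses the dependence on $n$ where an expectation is interchanged with a maximum over $i$.

The same obstruction applies to the conclusions (a), (c) and (d) of their Proposition 2, even after an exact first step with no capping. Our bounds do not concern the common shocks, a single given series, or errors averaged over the cross-section.

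**Remark 3** (Independence and mixing). In Family B the idiosyncratic components are independent of each other and of the common shocks. Each is finitely dependent or a geometrically mixing Markov chain. An exact factor structure therefore does not remove the loss in $\mathcal E^Z$. Nor does mixing of each series, if the mixing constants are not uniform in $i$.

**Remark 4** (Martingale differences). In Family A the vector of all shocks is a martingale difference sequence, and each $v_i$ is on its own i.i.d. If at most one label equals one, the $v_{it}$ are also independent across $i$ at each date. These are the dependence conditions in Assumption 2.4 of Barigozzi et al. (2024). On that subfamily, Lemma A1(ii) still gives the lower bound of order $\min(1,r_{nT})$ for the loadings, with probability $1/4$. Those conditions alone therefore cannot deliver, uniformly over panels, a rate for $\mathcal E^X$ that vanishes when $n\asymp T$.

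## 5 Spectral densities

BH's rates start from their Lemma A1. It bounds the error of a lag-window estimator by $B_T/\sqrt T+1/B_T$, which is at best $T^{-1/4}$. Faster rates hold under functional dependence conditions (Wu and Zaffaroni, 2018). Lemma 1 shows what is possible without them, with frequency bands playing the role of additional series.

Let $\mathcal S_p$ be the class of panels (2.1) that satisfy (A1), (C$_p$) and $\|\mathbf b_i\|_{(1)},\|d_i\|_{(1)}\le M$. No bound is placed on the orders of the filters, and $n\ge1$ is arbitrary. Let $\sigma_i$ be the spectral density of $Y_i$, and put
$$\mathcal E^\sigma:=\max_{i\le n}\sup_\theta|\widehat\sigma_i(\theta)-\sigma_i(\theta)|,\qquad\varrho_{nT}:=\min\big\{1,\,(n^{2/p}/T)^{p/(3p+2)}\big\}.$$

**Proposition 4.** *(a) The Bartlett estimator with integer bandwidth $B\le T$ satisfies*
$$\sup_{\mathcal S_p}\mathrm E[\mathcal E^\sigma]\le C\big\{(nB)^{1/p}\sqrt{B/T}+1/B\big\}.$$
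*The rate $\varrho_{nT}$ is attained by taking $B=\lceil1/\varrho_{nT}\rceil$ if $\varrho_{nT}<1$, and $\widehat\sigma_i=0$ otherwise.*

*(b) There are $c>0$ and $T_0$ such that, for all $n\ge1$ and $T\ge T_0$,*
$$\inf\ \sup_{\mathcal S_p}\ \mathrm P(\mathcal E^\sigma\ge c\varrho_{nT})\ge1/4 .$$
*This remains true if the shocks are uniformly sub-Gaussian and all their cumulants of orders $3$ to $2p$ vanish.*

For one series and $p=2$, the rate is $T^{-1/4}$. The best rate given by BH's bound therefore cannot be improved over $\mathcal S_2$ by any estimator, even if the shocks have moments of all orders.

## 6 Conclusions

Under cumulant conditions, the number of series that can be estimated simultaneously is set by the order up to which dependence is controlled. Light tails do not raise it. In the models of Section 2, the fourth-order threshold is $n=o(T)$ for both returns and log-volatilities. BH's application, with 90 stocks and several thousand days, has $n$ much smaller than $T$. Panels with $n$ comparable to $T$ need stronger assumptions.

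We have not determined the exact second-step rate for $n<T^{p/(p+2)}$. We also leave open whether a principal-component estimator attains the rates of Proposition 2.

## A Technical Appendix

### A.1 Proof of Lemma 1

Let $N:=2T$, and let $\mathsf Q$ be the law of $(y_1,\dots,y_N)$. Let $\mathsf P$ be the law of $N$ independent uniform signs in cases (i) and (ii), and of $N$ independent standard normals in case (iii). Put $k:=p$ in case (i), and $k:=2p$ otherwise. Define
$$\Lambda:=\sup\big\{|\mathrm E_{\mathsf Q}f-\mathrm E_{\mathsf P}f|:\ f\text{ a polynomial of degree at most }k,\ \mathrm E_{\mathsf P}f^2\le1\big\}.$$

*Step 1: a bound on $\Lambda$.* For signs, the multilinear monomials are orthonormal under $\mathsf P$. Hence $\Lambda^2=\sum_{1\le|I|\le k}(\mathrm E\prod_{t\in I}y_t)^2$. In case (i) this equals $\sum_{j=1}^p\binom Nj\delta^{2j}$.

In case (ii), odd moments vanish. The products $y_{t-1}y_t$ are i.i.d. with mean $\delta$, so for $t_1<\dots<t_{2j}$,
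$$\mathrm E[y_{t_1}\cdots y_{t_{2j}}]=\prod_{l=1}^j\delta^{\,t_{2l}-t_{2l-1}}.$$
Summing over left endpoints and gaps gives $\Lambda^2\le\sum_{j=1}^p\{N\delta^2/(1-\delta^2)\}^j$.

In case (iii), write $\mathsf Q=N(\mathbf 0,\mathbf I+\mathbf G)$. Parseval's identity gives $\|\mathbf G\|_F^2\le N\delta^2$. The Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal under $\mathsf P$, and their generating function satisfies
$$\mathrm E_{\mathsf Q}\exp(\mathbf a'\mathbf x-\|\mathbf a\|^2/2)=\exp(\mathbf a'\mathbf G\mathbf a/2).$$
Thus $\mathrm E_{\mathsf Q}\mathrm{He}_\alpha=0$ for odd $|\alpha|$. If $\alpha$ records the multiplicities of $(t_1,\dots,t_{2j})$, then $\mathrm E_{\mathsf Q}\mathrm{He}_\alpha$ is the sum of $\prod G_{t_at_b}$ over the $(2j-1)!!$ pairings. Each $\alpha$ arises from $(2j)!/\alpha!$ tuples, so the triangle inequality gives
$$\sum_{|\alpha|=2j}\frac{(\mathrm E_{\mathsf Q}\mathrm{He}_\alpha)^2}{\alpha!}\le\frac{\{(2j-1)!!\}^2}{(2j)!}\|\mathbf G\|_F^{2j}\le(N\delta^2)^j.$$
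In all three cases, $\Lambda^2\le(1+4T\delta^2)^p$.

*Step 2: one block.* The Bonami inequality states that $\|f\|_{L^4(\mathsf P)}\le3^{k/2}\|f\|_{L^2(\mathsf P)}$ for polynomials of degree at most $k$, under either choice of $\mathsf P$ (O'Donnell, 2014, Chapters 9 and 11). Combined with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it gives $\|f\|_2\le3^k\|f\|_1$.

The functional $f\mapsto\mathrm E_{\mathsf Q}f-\mathrm E_{\mathsf P}f$ therefore has norm at most $3^k\Lambda$ on this subspace of $L^1(\mathsf P)$. By the Hahn–Banach theorem, it equals $f\mapsto\mathrm E_{\mathsf P}[gf]$ for some $g$ with $|g|\le3^k\Lambda$. Put
$$\lambda:=(1+3^k\Lambda)^{-1},\qquad\mathsf R:=\lambda\mathsf Q+(1-\lambda-\lambda g)\mathsf P .$$
Since $\lambda|g|\le1-\lambda$, we have $\lambda\mathsf Q\le\mathsf R\le\mathsf Q+2\mathsf P$. Also, $\mathrm E_{\mathsf R}f=\mathrm E_{\mathsf P}f$ whenever $\deg f\le k$. Taking $f=1$ shows that $\mathsf R$ is a probability measure.

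*Step 3: stationarity.* Let $J_t$ be i.i.d. Bernoulli$(1/N)$. Call $t$ a *start* if $J_t=1$ and $J_s=0$ for $0<|s-t|<N$. At each start $t$, fill the dates $t,\dots,t+N-1$ with an independent draw from $\mathsf R$. These blocks do not overlap. Fill all other dates with independent uniform signs, or standard normals in case (iii).

The resulting $x_t$ is a fixed function of i.i.d. inputs dated within $(t-2N,t+N)$. Hence $x$ is strictly stationary and $3N$-dependent. Given $J$, its moments up to order $k$ are those of an i.i.d. sequence. For signs, this is $k$-wise independence.

A block covers $\{1,\dots,T\}$ with probability
$$(T+1)N^{-1}(1-1/N)^{2N-2}\ge e^{-2}/2>1/16 .$$
On that event, $(x_1,\dots,x_T)$ is a window of a draw from $\mathsf R\ge\lambda\mathsf Q$. Since $y$ is stationary, (3.1) holds with constant $\lambda/16$. By Step 1, $\lambda/16\ge\kappa_p(1+T\delta^2)^{-p/2}$.

In case (iii), $\mathsf P$ and $\mathsf Q$ have covariance at most $2\mathbf I$. Thus $\mathrm E_{\mathsf R}\exp\{(\mathbf a'\mathbf x)^2/8\}\le3\sqrt2$ for unit vectors $\mathbf a$. As $\mathsf R$ is centred, $\mathrm E_{\mathsf R}\exp(\mathbf a'\mathbf x)\le\exp(C\|\mathbf a\|^2)$ for all $\mathbf a$ (Vershynin, 2012, Lemma 5.5). Multiplying these bounds over blocks, given $J$, finishes the proof. $\square$

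### A.2 Proof of Lemma 2

*Replacement.* We first show that replacing every concealing process of order at least $p$ by i.i.d. uniform signs leaves the moments of the shocks unchanged up to order $2p$. Consider a product of at most $2p$ shocks.

- In Family B, it involves at most $2p$ terms of each concealing process.
- In Family A, integrate over $\mathbf u$ first. The result is zero unless, at every date, $u_{1t}$ occurs an even number of times. In that case the product involves at most $p$ terms of each concealing process.
- For the level shocks of (3.4), the $v_{it}$ are independent and centred given $(\mathbf u,h)$. The moment is zero unless each $v_{it}$ present occurs at least twice. Again at most $p$ terms of each concealing process are involved.

The claim follows from Lemma 1 and the independence of the $x_i$.

*Cumulants.* After replacement, every shock at date $t$ is bounded by 3. It is a function of inputs dated $t-S,\dots,t$, which are i.i.d. over time except for at most one Markov chain. After $m$ steps, such a chain is within $2^{-m}$ of its stationary law in total variation.

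Take $r\le2p$ shocks, and let $G$ be the largest gap between their ordered dates. If $G>S$, the joint law of the groups on either side of that gap is within $r2^{-(G-S)}$ of the product of their laws. Under the product law the cumulant vanishes. A cumulant is a fixed polynomial in joint moments, so its absolute value is at most $C2^{-G}$. The sum in (C$_p$) is therefore at most $C\sum_{G\ge0}(2rG+1)^{r-1}2^{-G}$.

If finitely many concealing processes have order below $p$, leave them in place. They are finitely dependent, so the same argument applies with a larger $C$.

*Assumptions (A1) and (A2).* By (3.2)–(3.4), distinct shocks are uncorrelated. The idiosyncratic variances lie in $[3/4,1]$ in Families A and B, and in $[e^{-2}-1/16,\,e^2]$ in (3.4). The idiosyncratic filters are $1$ or $(1-\delta L)^{-1}$.

Up to the factor $1/4$ in (3.4), each common block is $(u_{1t},\dots,u_{qt},\beta u_{1t}+u_{1,t-S})'$ with $0\le\beta\le1/2$. Let $\mathbf E$ have a single nonzero entry, equal to one, in position $(q+1,1)$. Then $\mathbf A^{(\ell)}(L)=\mathbf I-\mathbf EL^S$, with inverse $\mathbf I+\mathbf EL^S$. The first $q$ rows of $\mathbf H^{(\ell)}$ form $\mathbf I_q$, which gives (A2.iv). The vector in (A2.iii) is obtained from orthonormal variables by a matrix within $\beta$ of the identity, so its covariance is at least $\mathbf I/4$. Finally, $|s_{it}|\ge e^{-1}$ in (3.4). This proves (i).

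*Part (ii).* Each idiosyncratic shock is pairwise independent over time or a martingale difference. Hence $\mathrm E[v_{it}|v_{is}]=0$ for $t>s$, and likewise for $\nu_{it}$. All filters are rational. The moduli of the loading filters are bounded above and away from zero on the unit circle, which gives (L3) and (V3). At a given date, the idiosyncratic components are bounded, and conditionally independent and centred given the common shocks, or given $(\mathbf u,h)$ in (3.4). Hoeffding's lemma then gives (T). The remaining conditions were checked above. $\square$

### A.3 Proof of Proposition 1

**Lemma A1.** *Let $\mathsf P_j^0\ge\lambda\mathsf P_j^1$, $j\le m$, be probability measures, with $\lambda>0$. Observe independent draws from $\mathsf P_j^{\vartheta_j}$, together with independent side information whose law does not depend on $\vartheta$.*

*(i) If $\vartheta$ is uniform on $\{0,1\}^m$, any estimator equals $\vartheta$ with probability at most $e^{-m\lambda/2}$.*

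*(ii) Consider the law under $\vartheta=0$, and the uniform mixture of the $m$ laws with exactly one nonzero label. Their total variation distance is at most $\frac12(m\lambda)^{-1/2}$.*

*Proof.* Let $f_j^0,f_j^1$ be densities. The probability in (i) is at most
$$2^{-m}\int\max_\vartheta\prod_jf_j^{\vartheta_j}=\prod_j\Big(1-\frac12\int\min(f_j^0,f_j^1)\Big)\le(1-\lambda/2)^m.$$
For (ii), the ratios $f_j^1/f_j^0\le1/\lambda$ are independent under $\vartheta=0$, with mean one and variance at most $1/\lambda$. Their average is the likelihood ratio of the mixture, and the Cauchy–Schwarz inequality concludes. $\square$

*Parts (a) and (b).* Let $m$ be the number of marked series among the first $n$. Thus $m=n/(q+1)$ in (a), and $m=n/(Q+1)$ in (b). Use horizon $T$, order $p$, and $\delta:=\min(1/2,\,am^{1/p}/\sqrt T)$. The constant $\lambda$ in (3.1) satisfies
$$m\lambda\ge\kappa_p(m^{-2/p}+a^2)^{-p/2}.$$
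This exceeds $2\log(1/\eta)$ if $a$ is small and $n_0$ is large.

Reveal the marked $x_{it}$, $1\le t\le T$. As side information, reveal the unmarked $x_i$, the common shocks, and the $U_{it}$. The data, and the $s_{it}$ in (3.4), are functions of these variables that do not involve the labels. For marked $i$, we have in Family A
$$\|\mathbf b_{i0}\|=\delta\vartheta_i,\qquad v_{iT}=u_{1T}(x_{iT}-\delta\vartheta_i),$$
and in Family B
$$d_{i1}=\delta\vartheta_i,\qquad Y_{i,T+1|T}=u_{1,T+1-S}+\delta\vartheta_ix_{iT}.$$
The same identities hold for the log-volatilities of (3.4). In the appropriate family, an error $\mathcal E<\delta/2$ therefore identifies all $m$ labels. By Lemma A1(i), this has probability at most $\eta$ on average over the labels.

When $q=1$, BH's normalisation (I) multiplies the loadings of Family A by $(n/\mathbf H_n'\mathbf H_n)^{1/2}\ge1$. The marked loadings are then either zero or at least $\delta$ in modulus, so the argument is unchanged.

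*Part (c).* Let $\mathbf t_i$ be the $j$-th unit vector of $\mathbb R^q$ if $i$ has position $j\le q$ in its block, and the first unit vector if $i$ is marked. Put $d_i:=1$ for unmarked series, and $d_i:=(1-L^S/2)^{-1}$ for marked ones. For $a\in\{0,1\}$, consider the Gaussian panel
$$Y_{it}=d_i(L)\big\{(1-a/n)^{1/2}\mathbf t_i'\mathbf u_t+v_{it}\big\},\qquad\mathrm{Cov}(v_{it},v_{jt})=\mathbb I(i=j)+\frac an\,\mathbf t_i'\mathbf t_j\,\mathbb I(i,j\le n).$$
Both panels belong to $\mathcal P_p$, after enlarging $M_0$ if necessary. For (A2.iii), note that the marked common component at lags $S+1,\dots,2S$ consists of mutually uncorrelated variables, orthogonal to $\mathbf u_{t-1},\dots,\mathbf u_{t-S}$.

The first $n$ series have the same law for both values of $a$. The two values of $\|\mathbf b_{10}\|$ differ by at least $1/(2n)$, which proves (c). $\square$

### A.4 Proof of Proposition 2

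The first lemma is a cumulant computation of classical type (Brillinger, 2001).

**Lemma A2.** *Let $(x_t,y_t)$ be centred and strictly stationary, with joint cumulants summable as in (C$_p$). For every finite real matrix $\mathbf a=(a_{st})$,*
$$\Big\|\sum_{s,t}a_{st}\big(x_sy_t-\mathrm E[x_sy_t]\big)\Big\|_{L^p}\le C\|\mathbf a\|_F .$$

*Proof.* Expand the $p$-th power, and express moments through cumulants. This gives a sum over partitions of the $2p$ positions $s_1,t_1,\dots,s_p,t_p$. By centring, no cell is a singleton or one of the pairs $\{s_l,t_l\}$. Every cell therefore meets at least two of these pairs.

Describe the dates in each cell by one base date and the lags from it. The cumulants depend only on the lags, and are absolutely summable over them. For fixed lags, $F_l:=|a_{s_lt_l}|$ is a function of one or two base dates, with $\ell^2$ norm at most $\|\mathbf a\|_F$. It suffices to bound the sum of $\prod_lF_l$ over the base dates.

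A base date $\tau$ appears in a set $I$ of at least two factors, so
$$\sum_\tau\prod_{l\in I}F_l\le\prod_{l\in I}\Big(\sum_\tau F_l^2\Big)^{1/2}.$$
Replacing $F_l$ by $(\sum_\tau F_l^2)^{1/2}$ preserves its $\ell^2$ norm. Eliminating the base dates one at a time gives the bound $\|\mathbf a\|_F^p$. $\square$

Absolutely summable filters preserve cumulant summability. The lemma thus applies to any pair of the centred series $Y_i^\circ:=Y_i-\mathrm E[Y_{it}]$.

The matrix defining $\widehat\gamma_{ijk}$ is $T^{-1}\boldsymbol\Pi\mathbf J_k\boldsymbol\Pi$, where $\boldsymbol\Pi$ is the centring projection and $\mathbf J_k$ a shift matrix. Its Frobenius norm is at most $T^{-1/2}$. The matrix $\boldsymbol\Pi\mathbf J_k\boldsymbol\Pi-\mathbf J_k$ has rank and norm at most two, and $\sum_k(1+|k|)|\gamma_{ijk}|\le C$. Consequently, for all $i,j,k$,
$$|\mathrm E\widehat\gamma_{ijk}-\gamma_{ijk}|\le C/T,\qquad\|\widehat\gamma_{ijk}-\gamma_{ijk}\|_{L^p}\le CT^{-1/2}.\tag{A1}$$
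Apply Minkowski's inequality to the average over $j$, and bound the maxima over $i$ and $k$ by sums. This gives
$$\mathrm E[\Delta(\widehat\gamma,\gamma)^p]\le CnT^{-p/2}\sum_k(1+|k|)^{-p}\le Cr_{nT}^p.\tag{A2}$$

For any model, put $\mathbf W(L):=(\mathbf H_n'\mathbf H_n)^{-1}\mathbf H_n'\mathbf A_n(L)$, with columns $\mathbf w_j(L)$. Let $\mathbf B(L)$ have rows $\mathbf b_i'(L)$, $i\le n$. By Assumption (A2), $\mathbf W$ has degree at most $S$, $\|\mathbf w_j\|_{(1)}\le C/n$, and $\mathbf W(L)\mathbf B(L)=\mathbf I_q$.

**Lemma A3.** *Take two models satisfying Assumptions (A1) and (A2), the second marked by tildes, and let $\epsilon:=\Delta(\gamma,\widetilde\gamma)+1/n$. There is an orthogonal $\mathbf O$ such that, for all $i\le n$,*
$$\|\widetilde{\mathbf b}_i'\mathbf O-\mathbf b_i'\|_{(0)}+\|\widetilde c_i-c_i\|_{(0)}+\|\widetilde d_i-d_i\|_{(0)}+n\|\mathbf O'\widetilde{\mathbf w}_i-\mathbf w_i\|_{(0)}\le C\epsilon .$$

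*Proof.* Write $\mathbf W(L)\widetilde{\mathbf B}(L)=\sum_{l\ge0}\mathbf N_lL^l$, and set coefficients at negative lags to zero. Compute $\mathrm{Cov}(Y_{it},\mathbf W(L)\mathbf Y_{t-k})$ in both models, using the same filter $\mathbf W$. The results differ by at most $C(1+|k|)\Delta(\gamma,\widetilde\gamma)$. In either model the idiosyncratic contribution is at most $C/n$, since $\sum_j|\mathrm{Cov}(Z_{it},Z_{js})|\le M^3$. Therefore
$$\Big\|\mathbf b_{ik}'-\sum_{l\ge0}\widetilde{\mathbf b}_{i,k+l}'\mathbf N_l'\Big\|\le C(1+|k|)\epsilon,\qquad k\in\mathbb Z.\tag{A3}$$

Fix $j\ge1$. Take the difference in (A3) at $k=-j-m$, premultiply it by the lag-$m$ coefficient of $\widetilde{\mathbf w}_i$, and sum over $i\le n$ and $0\le m\le S$. The terms in $\mathbf b$ vanish. Since $\widetilde{\mathbf W}\widetilde{\mathbf B}=\mathbf I_q$, the other terms sum to $-\mathbf N_j'$. Hence $\|\mathbf N_j\|\le C(1+j)\epsilon$.

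Substituting in (A3), and using $\|\widetilde{\mathbf b}_i\|_{(1)}\le C$, gives
$$\|\mathbf b_{ik}'-\widetilde{\mathbf b}_{ik}'\mathbf N_0'\|\le C(1+k)\epsilon,\qquad k\ge0.\tag{A4}$$
Stack these rows for $k=0$ and premultiply by $\mathbf W(0)$. This yields $\|\mathbf I_q-\mathbf N_0\mathbf N_0'\|\le C\epsilon$. By the polar decomposition, $\mathbf N_0'$ is within $C\epsilon$ of an orthogonal matrix $\mathbf O$, which may replace it in (A4).

The common autocovariances are $\sum_l\mathbf b_{i,k+l}'\mathbf b_{jl}$. By (A4) and the bounds on the $\|\cdot\|_{(1)}$ norms, they differ between the models by at most $C\epsilon$ for $|k|\le S$. The Yule–Walker equations and Assumption (A2.iii) give $\|\widetilde{\mathbf A}^{(\ell)}-\mathbf A^{(\ell)}\|_{(0)}\le C\epsilon$. The bound for $\mathbf b_i$ follows from the blockwise identity
$$\widetilde{\mathbf B}\mathbf O-\mathbf B=\widetilde{\mathbf A}^{-1}\big\{(\widetilde{\mathbf H}\mathbf O-\mathbf H)+(\mathbf A-\widetilde{\mathbf A})\mathbf B\big\}.$$
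The filter $\mathbf O'\widetilde{\mathbf W}$ is given by the formula for $\mathbf W$, evaluated at $(\widetilde{\mathbf H}_n\mathbf O,\widetilde{\mathbf A}_n)$. With Assumption (A2.iv), this gives the bound for $\mathbf w_i$.

By subtraction, the autocovariances of $Z_i$ up to lag $S$ differ by at most $C\epsilon$. Its spectral density is at least $(2\pi M^3)^{-1}$ in both models. The Yule–Walker equations give the bound for $c_i$, and $\widetilde d_i-d_i=\widetilde d_i(c_i-\widetilde c_i)d_i$ gives the last one. $\square$

All filters involved are bounded, so we may assume $r_{nT}\le1$.

*Part (a).* The fitted autocovariances are within $2\Delta(\widehat\gamma,\gamma)+1/T$ of $\gamma$. By the moment bound (A2), Lemma A3 applies with $\epsilon=O_{\mathrm P}(r_{nT}+1/n)$.

*Part (b).* Define
$$\mathbf p_i'(L):=\mathbf b_{i0}'-c_i(L)\mathbf b_i'(L),\qquad F_{ij}:=c_i\,\mathbb I(i=j)+\mathbf p_i'\mathbf w_j,\qquad\mathbf z_t:=\mathbf W(L)\mathbf Z_t.$$
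Then $\sum_j\|F_{ij}\|_{(1)}\le C$. Since $\mathbf u_t=\mathbf W(L)\mathbf Y_t^\circ-\mathbf z_t$,
$$\widehat s_{it}-s_{it}=\sum_j(\widehat F_{ij}-F_{ij})(L)\check Y_{jt}+\sum_jF_{ij}(L)(\check Y_{jt}-Y^\circ_{jt})+\mathbf p_i'(L)\mathbf z_t=:I_{it}+II_{it}+III_{it}.$$

Lemma A3 gives $\sum_j\|\widehat F_{ij}-F_{ij}\|_{(0)}\le C\epsilon$. The series $\check Y_j$ vanishes before date 1, and $\max_j\|\check Y_j\|_T^2=\max_j\widehat\gamma_{jj0}=O_{\mathrm P}(1)$. Thus $\max_i\|I_i\|_T=O_{\mathrm P}(r_{nT}+1/n)$.

Next, $\check Y_{jt}-Y_{jt}^\circ$ equals $-\bar Y_j^\circ$ for $1\le t\le T$, and $-Y_{jt}^\circ$ for $t\le0$. Lemma A2 with $a_{st}=T^{-2}$, together with $\mathrm{Var}(\bar Y_j)\le C/T$, gives $\|\bar Y_j^\circ\|_{L^p}\le CT^{-1/2}$. Hence $\|II_{it}\|_{L^p}\le C(T^{-1/2}+1/t)$. Minkowski's inequality yields $\mathrm E\|II_i\|_T^p\le CT^{-p/2}$, so $\max_i\|II_i\|_T=O_{\mathrm P}(r_{nT})$.

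Finally, $\mathrm E\|\mathbf z_t\|^2\le C/n$, and
$$\max_i\|III_i\|_T^2\le\max_i\|\mathbf p_i\|_{(1)}^2\sum_{k\ge0}(1+k)^{-2}\|L^k\mathbf z\|_T^2=O_{\mathrm P}(1/n).$$

The map $s\mapsto2\log\max(|s|,1/M)$ is $2M$-Lipschitz and sends $s_{it}$ to $h_{it}$. Therefore
$$D:=\max_i\|\widehat h_i-h_i\|_T=O_{\mathrm P}(r_{nT}+n^{-1/2}).$$
By the Cauchy–Schwarz inequality, the sample autocovariances of $\widehat h$ and $h$ differ by at most $2D\max_j\|h_j-\bar h_j\|_T+D^2$, for all indices and lags. The moment bound (A2) also holds for $h$, and shows that this maximum is $O_{\mathrm P}(1)$. The sample autocovariances of $\widehat h$ are thus within $O_{\mathrm P}(r_{nT}+n^{-1/2})$ of the autocovariances of $h$ in the distance $\Delta$. Lemma A3 concludes as in part (a). $\square$

### A.5 Proof of Proposition 3

Sufficiency follows from Proposition 2. For (b), $\log n=O(\log T)$ implies $n=o(T^{p/2})$ for some even $p$.

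For necessity and part (c), let $m(T)$ be the number of marked series among the first $n(T)$. Put $p_l:=p$ in case (a), and $p_l:=2l$ in case (b). If the relevant condition fails, there are $c>0$ and $T_1<T_2<\cdots$ such that, with $m(T_0):=0$,
$$m(T_l)\ge2m(T_{l-1}),\qquad m(T_l)\,\kappa_{p_l}(1+T_l)^{-p_l/2}\ge c .$$
Take $\delta=1/2$. Give horizon $T_l$ and order $p_l$ to the marked series numbered $m(T_{l-1})+1,\dots,m(T_l)$. By Lemma 2(i), every infinite label sequence $\vartheta$ defines a panel of the required class.

Let the labels be independent and uniform. At sample size $T_l$, apply Lemma A1(i) to the $l$-th group, treating all other series as side information. As in the proof of Proposition 1,
$$\mathrm E_\vartheta\,\mathrm P_\vartheta(\mathcal E\ge1/4)\ge1-e^{-c/4}\quad\text{for every }l.$$
By the reverse Fatou lemma, $\limsup_l\mathrm P_\vartheta(\mathcal E\ge1/4)\ge1-e^{-c/4}$ for some fixed $\vartheta$. $\square$

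### A.6 Proof of Proposition 4

*Part (a).* By the bounds (A1) and $\sum_k|k||\gamma_{iik}|\le C$, the bias is at most $C(1/B+B/T)$. The difference $R_i:=\widehat\sigma_i-\mathrm E\widehat\sigma_i$ is a real trigonometric polynomial of degree at most $B$. At each frequency it is a centred quadratic form with Frobenius norm at most $C\sqrt{B/T}$.

Applying the Cauchy–Schwarz inequality to the Fourier coefficients of $R_i^{p/2}$ gives
$$\sup_\theta R_i^p\le\frac{pB+1}{2\pi}\int_{-\pi}^\pi R_i^p .$$
Lemma A2 then yields $\mathrm E\max_i\sup_\theta R_i^p\le CnB(B/T)^{p/2}$, which proves (a).

*Part (b).* For an integer $B\le T$ and $j=0,\dots,B-1$, put $\omega_j:=2\pi j/B$ and
$$\psi_j(L):=\frac1B\sum_{r=0}^{B-1}\{\cos(r\omega_j)+\sin(r\omega_j)\}L^r,\qquad\phi_j(\theta):=|\psi_j(e^{-\mathrm i\theta})|^2.$$
The coefficient vectors of the filters $\sqrt B\,\psi_j$ form the orthonormal Hartley basis of $\mathbb R^B$. Hence
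$$\sum_j\phi_j\equiv1,\qquad\frac1{2\pi}\int_{-\pi}^\pi\phi_j=\frac1B,\qquad\|\psi_j\|_{(0)}\le1 .$$
Direct evaluation gives $\phi_j(\omega_j)\ge1/2$.

Let $0<a\le1/4$, and let $y^{(j)}$ be Gaussian with spectral density $(1+a\phi_j/B)/2\pi$. Lemma 1(iii) applies with $\delta^2=a^2/B^3$. Take independent processes $x^{(i,j)}$ concealing $y^{(j)}$, with horizon $2T$ and order $p$, and set
$$Y_{it}:=\sum_{j=0}^{B-1}\psi_j(L)x_t^{(i,j)}.$$
This null panel has $\sigma_i\equiv1/2\pi$. Alternative $(i,j)$ replaces $x^{(i,j)}$ by a copy of $y^{(j)}$. Then $2\pi\sigma_i=1+a\phi_j^2/B$, so $\sigma_i(\omega_j)$ increases by at least $a/(8\pi B)$.

These panels lie in $\mathcal S_p$, with $\mathbf b_i=\mathbf 0$ and an independent Gaussian $\mathbf u$. Indeed, $\|a\phi_j^2/B\|_{(1)}\le2a\le1/2$. The Fourier coefficients $\beta_k$ of $\log(1+a\phi_j^2/B)$ therefore satisfy $\sum_k(1+|k|)|\beta_k|\le\log2$. Put $d(L):=\exp(\sum_{k\ge1}\beta_kL^k)$. Then $\|d^{\pm1}\|_{(1)}\le2$, and $v_i:=d^{-1}(L)Y_i$ is white noise with variance $e^{\beta_0}\in[1,2]$.

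The shocks are linear filters of independent processes whose cumulants of orders $3$ to $2p$ vanish, so theirs vanish too. They are uniformly sub-Gaussian by Lemma 1(iii), the identity $\sum_j\phi_j\equiv1$, and $\|d^{-1}\|_{(0)}\le2$.

The data depend on each $x^{(i,j)}$ only through a window of length at most $2T$. Choose
$$B:=\max\big\{B_0,\ \lceil(T/n^{2/p})^{p/(3p+2)}\rceil\big\}.$$
Then $T/B^3\le(nB)^{2/p}$, and $B\le T$ once $T\ge B_0$. The constant $\lambda$ in (3.1) satisfies
$$nB\lambda\ge\kappa_p\big\{(nB)^{-2/p}+2a^2\big\}^{-p/2}\ge1$$
for large $B_0$ and small $a$.

By Lemma A1(ii), the null law and the mixture of the $nB$ alternatives are within $1/2$ in total variation. An estimator with $\mathcal E^\sigma<a/(16\pi B)$ would distinguish them. Under at least one of these panels, that inequality therefore fails with probability at least $1/4$. Since $1/B\ge c\varrho_{nT}$, part (b) follows. $\square$
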